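\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\med}{\operatorname*{med}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\title{Exact ReLU realization of two-way networks\\ at fixed width and linear depth via tensor memory}
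\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an acyclic ReLU network with \(N\) neurons and a fixed number \(d\) of inputs, whose
underlying \emph{undirected} graph has bounded pathwidth. Examples are encoder--decoder networks with
nested skip connections and backward recursions along the orbits of a piecewise linear map. We prove
that, on the unit cube, its output is always a uniform limit of plain feedforward ReLU networks of
one fixed width and depth \(O(N)\). The output is \emph{exactly} such a network for all weights and
almost all biases, for all real parameters when \(d=1\), and in every dimension when the parameters
come from a fixed finite set of rationals. The depth order is optimal. By comparison, recomputation
from \(r\) checkpoints costs order \(N^{1+1/r}\), even for a single reversal.

The proof does not recover the hidden states. It stores one rank-one matrix, built from the transfer
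products on the two sides of a moving head, and uses it to find the activation pattern in linear
depth. As an application, the linear-depth realization of affine refinement iterates extends to
nonlinear rules and to inner dynamics that fold or collapse, for arbitrary data in one variable and
for rational data in several.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Daubechies et al.\ \cite{refinable} showed that \(n\) steps of scalar binary refinement, applied to
a compactly supported continuous piecewise linear (CPwL) function, can be carried out exactly by a
ReLU network of fixed width and depth \(O(n)\). Bolorkhuu and Gantumur extended this to vector-valued
\(M\)-ary rules \cite{loop}, and then, for \(M\ge3\), to the affine operators
\begin{equation}\label{eq:affine}
(W\gamma)(t)=\sum_jA_j\gamma(Mt-j)+B(t)
\end{equation}
in \cite{memory}. The latter paper isolates an obstacle that it calls the chronology problem. In
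general form, the problem is to evaluate
\begin{equation}\label{eq:two-sweeps}
x_0=x,\quad x_{j+1}=F(x_j),
\qquad
U_n=\gamma(x_n),\quad U_j=\Psi(x_j,U_{j+1}).
\end{equation}
The states \(x_j\) are produced in one order and consumed in the opposite order. Storing them costs
width of order \(n\), and recomputing each from the input costs depth of order \(n^2\). With a fixed
number \(r\) of stored states, the best recomputation schedule has length of order \(n^{1+1/r}\)
\cite{griewank,revolve}. The same data flow occurs in adjoint computations and in the nested skip
connections of a U-Net \cite{unet}.

When \(F\) is multiplication by \(M\) on the circle, linear depth is obtained in \cite{memory} by
lifting \(F\) to an injective CPwL map and running the lift backward. Subsequent work covers binary
forcing \cite{binary}, nonstationary masks \cite{liwang}, and affine lattice refinement in every
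dimension \cite{atlas,periodization}. The lifts in \cite{memory,atlas,periodization} rest on the
uniform separation of the predecessors of a point under a covering map. A general CPwL map has folds,
where predecessors merge, and may collapse open sets. A ReLU layer typically does both.

This leaves a basic question. Is reversal at linear depth a property of coverings, or of ReLU
networks? We show that it is a property of ReLU networks, and that the computation may even change
direction an unbounded number of times.

General narrowing theorems do not reach this scale. Vardi, Yehudai and Shamir \cite{vys} approximate a
network of width \(u\) and depth \(L\), with high probability, at width \(O(d)\) and depth
\(u^2L^2\) up to factors logarithmic in the accuracy and the other parameters. Their exact
construction has depth exponential in \(L\).

\subsection{Main results}

A \emph{plain} network is a layered feedforward ReLU network without skip connections. We write
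\(\Ups_{C,L}\) for the outputs of plain networks of width at most \(C\) and depth at most \(L\).

Suppose instead that neurons are arranged in layers of bounded size, with wires inside a layer or
between adjacent layers in \emph{either} direction, subject only to acyclicity. The recursion
\eqref{eq:two-sweeps} has this form, with \(x_j\) and \(U_j\) in the same layer. Such two-way networks
have bounded pathwidth, which is the only structural hypothesis we need. The inputs may feed every
neuron and are not counted as vertices of the graph.

\begin{theorem}[Main result]\label{thm:main}
For all \(w,d\ge1\) there is a constant \(C\) with the following property. Let \(f:[0,1]^d\to\R\) be
computed by an acyclic network of \(N\) ReLU or linear neurons whose underlying undirected graph has
pathwidth at most \(w\).
\begin{enumerate}
\item The function \(f\) is a uniform limit of functions in \(\Ups_{C,CN}\).
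\item For any weights, \(f\in\Ups_{C,CN}\) whenever the vector of biases avoids a certain finite union
of hyperplanes.
\item If \(d=1\), then \(f\in\Ups_{C,CN}\) for all weights and biases.
\item If all weights and biases belong to a finite set \(\mathcal A\subset\mathbb Q\), then
\(f\in\Ups_{C',C'N}\), with parameters bounded by \(2^{C'N}\), where \(C'=C'(w,d,\mathcal A)\).
\end{enumerate}
\end{theorem}

Conversely, a plain network of fixed width and depth \(O(N)\) has bounded pathwidth and \(O(N)\)
neurons. For univariate functions, therefore, \emph{fixed width with linear depth is the same as
bounded pathwidth with linear size}. In every dimension the two models have the same approximation
rates. The depth order cannot be lowered: the \(N\)-fold tent map has \(2^N\) pieces, while a
univariate function in \(\Ups_{C,L}\) has at most \((C+1)^L\); compare \cite{telgarsky}. For
encoder--decoder networks, the constant in (ii) is polynomial in \(d\) and in the layer width
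(Corollary~\ref{cor:unet}).

The proof has three steps. First, once the activation pattern is frozen, every preactivation is a
product of matrices of bounded size, one for each neuron, taken in the order of the layout and not in
the order of evaluation. Second, we perturb these matrices to be invertible and store the tensor
product of the partial products to the left and right of one neuron. This \emph{tensor memory} moves
in either direction at constant cost and allows the state of the current neuron to be changed. Its
readings are approximate, but they suffice to determine the pattern away from the activation
boundaries. Third, a bounded number of passes with the unperturbed matrices gives exact values.
Parts (ii)--(iv) differ in how they treat inputs near the boundaries.

Several ingredients come from earlier work. The first step is a weighted version of the crossing
argument for two-way automata \cite{shepherdson}. Inverse transition matrices have been used to save
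memory in the forward--backward algorithm \cite{khreich}. A momentum term makes a residual network
invertible \cite{momentum}; a device of this kind handles \eqref{eq:two-sweeps} approximately, but it
changes the function computed. We store stacks in real numbers as in \cite{siegelmann}. We combine
offset copies of a computation, in the spirit of the offset frames of \cite{memory}, by taking a
median as in \cite{lsyz}. Part (iv) also uses a fixed-width, linear-depth version of the reduction to
integer samples in \cite{franktardos,kkt}.

The theorem has two limitations. For \(d\ge2\), parameters that are both nongeneric and irrational
are in general covered only by (i). Also, we give no bound on the weights in (i)--(iii), and we make
no claim of numerical stability.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines circuits and a programming model for plain networks.
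Section~\ref{sec:memory} constructs the tensor memory. Section~\ref{sec:real} proves parts
(i)--(iii) of Theorem~\ref{thm:main}, and Section~\ref{sec:rational} proves part (iv).
Section~\ref{sec:consequences} treats skip connections and nonlinear refinement.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Network classes}

Depth counts hidden layers, and vector norms are maximum norms. A function on \([0,1]^d\) is said to
belong to \(\Ups_{C,L}\) if it is the restriction of a member of that class.

\begin{remark}\label{rem:basic}
The following facts are used without comment.
\begin{enumerate}
\item A real number passes through a layer as \(y=\ReLU(y)-\ReLU(-y)\). Hence depths add under
composition and widths add under parallel evaluation. Vector-valued outputs are treated componentwise.
\item A sorting network computes the median of \(2k+1\) numbers with width and depth \(O(k)\) and no
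biases. If \(k+1\) of the numbers lie in an interval, then so does the median, whatever the others are.
\end{enumerate}
\end{remark}

\subsection{Circuits and activation patterns}

We allow a unit to test one affine form and transmit another. This will let us describe digit
expansions directly in Section~\ref{sec:consequences}. Put \(D=d+1\), and represent \(x\in\R^d\) by
\(X=(X_0,\ldots,X_d)=(1,x)\).

\begin{definition}[Circuit]
A \emph{circuit} consists of units \(1,\ldots,N\), an acyclic set of wires \(j\to i\), an output unit
\(o\), and rules
\begin{equation}\label{eq:circuit}
z_i=a_i\cdot X+\sum_{j\to i}a_{ij}h_j,\qquad
y_i=b_i\cdot X+\sum_{j\to i}b_{ij}h_j,\qquad
h_i=\begin{cases}y_i,&z_i\ge0,\\0,&z_i<0.\end{cases}
\end{equation}
It computes \(f(x)=h_o(1,x)\). We call \(z_i\) the \emph{test} of unit \(i\). A \emph{ReLU unit} has
\(y_i=z_i\), and a \emph{linear unit} has \(z_i=X_0\). A \emph{ReLU circuit} has only units of these
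two kinds.

A wire \emph{crosses gap \(g\)} if one of its ends is at most \(g\) and the other exceeds \(g\). The
\emph{cutwidth} is the largest number of wires crossing a gap. The numbering need not be compatible
with the directions of the wires.
\end{definition}

We always discard units from which there is no directed path to \(o\). The rules \eqref{eq:circuit}
make sense for every \(X\in\R^D\) and are positively homogeneous. The \emph{pattern}
\(\sigma(X)\in\{0,1\}^N\) records which tests are nonnegative. For any \(\sigma\in\{0,1\}^N\),
replacing the last rule by \(h_i=\sigma_iy_i\) defines linear forms \(z_i^\sigma,h_i^\sigma\) on
\(\R^D\). They give the true values at \(X\) when \(\sigma=\sigma(X)\). The nonzero forms among the
\(z_i^\sigma\) are the \emph{test forms}. Induction along the wires shows that two inputs at which all
test forms have the same signs have the same pattern.

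\begin{lemma}[From pathwidth to cutwidth]\label{lem:pathwidth}
A circuit with \(N\) units and pathwidth at most \(w\) can be converted, by adding linear units and
renumbering, into one with at most \((3w+1)N\) units and cutwidth at most \(9w\). The tests and values
of the original units are unchanged, and the only new coefficients are \(0\) and \(1\).
\end{lemma}

\begin{proof}
Pathwidth equals the vertex separation number \cite{kinnersley}. That is, the units can be numbered
so that, for each \(i\), at most \(w\) units \(j<i\) have a neighbor \(i'\ge i\). For each such \(j\),
insert three linear units immediately before \(i\). The inserted units and \(i\) itself form block \(i\).

The first new unit carries \(h_j\). It reads the corresponding unit of block \(i-1\), or \(j\) itself
if \(j=i-1\). The other two carry \(\sum a_{ji'}h_{i'}\) and \(\sum b_{ji'}h_{i'}\), summed over the
wires \(i'\to j\) with \(i'\ge i\). They read the corresponding units of block \(i+1\), if present, and
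they read \(i\) if \(i\to j\) is a wire. Unit \(i\) now receives its lower-numbered inputs from its own
block and its higher-numbered inputs from block \(i+1\).

Every directed path between original units through new units replaces an original wire, and the new
units form chains. So the circuit is acyclic. There are at most \(3w\) wires inside a block, at most
\(3w\) between adjacent blocks, and no others.
\end{proof}

From now on \(w\) denotes a bound on the cutwidth.

\subsection{Safe programs}

A \emph{program} acts on a register vector \(r\in\R^k\) by a fixed sequence of instructions
\[
r\leftarrow A^+r\ \text{ if }\ell(r)\ge0,\qquad r\leftarrow A^-r\ \text{ if }\ell(r)<0,
\]
where \(A^\pm\) and \(\ell\) are linear and depend on the instruction. A run is \emph{\(\kappa\)-safe}
if \(\|(A^+-A^-)r\|\le\kappa|\ell(r)|\) at every instruction.

\begin{lemma}[Compilation]\label{lem:compile}
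For a program with \(k\) registers and \(L\) instructions, and any \(\kappa\ge1\), there is a plain
network without biases, of width \(O(k)\) and depth \(O(L)\), that reproduces every \(\kappa\)-safe
run. Its weights are polynomially bounded in \(k\), \(\kappa\) and the coefficients of the program.
\end{lemma}

\begin{proof}
Put \(a=\kappa\ReLU(\ell(r))\) and \(Y=(A^+-A^-)r\), and replace the instruction by
\[
r\leftarrow A^-r+\ReLU(Y+a\mathbf 1)-\ReLU(Y-a\mathbf 1)-a\mathbf 1 .
\]
The last three terms clip \(Y\) to \([-a,a]^k\). They give \(0\) if \(\ell(r)<0\). If \(\ell(r)\ge0\),
safety gives \(\|Y\|\le a\), and they give \(Y\).
\end{proof}

On an unsafe run the network returns some value over which we claim no control.

Our programs keep a \emph{scale} \(s>0\) in one register and store a constant \(c\) as \(cs\). Linear
instructions, and the instruction applying ReLU to one register, are always \(1\)-safe. Any other
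instruction is safe if the registers are bounded by a multiple of \(s\) and the test has a
\emph{margin}, meaning that \(|\ell(r)|\) is at least a positive multiple of \(s\). The constant
\(\kappa\) is then polynomial in the bounds, the coefficients and the reciprocal margin.

The outcome of a test can be saved as a flag with value \(0\) or \(s\). Flags and stored integers can
be compared with margin \(s/2\). Thus a distinction between \(b\) cases costs \(O(b)\) instructions. An
algorithm on stored integers with a fixed finite control, stopping within \(L\) steps, becomes a
program of length \(O(L)\): repeat \(L\) times a case distinction on the control state.

\section{Transfer matrices and the tensor memory}\label{sec:memory}

\subsection{The transfer identity}

Fix the wires of a circuit of cutwidth at most \(w\). A \emph{labelled linear circuit} has an input
\(Y\in\R^E\) and labels \(0,\ldots,b-1\). For each unit \(i\) and label \(\lambda\) it has a rule
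\[
h_i=c_i^\lambda\cdot Y+\sum_{j\to i}c_{ij}^\lambda h_j .
\]
A labelling \((\lambda_1,\ldots,\lambda_N)\) determines all values. A \emph{probe} at \(i\) is any
further expression \(c\cdot Y+\sum_{j\to i}c_jh_j\). The main example has the two labels \(h_i=0\) and
\(h_i=y_i\), with \(z_i\) as a probe.

\begin{lemma}[Transfer identity]\label{lem:transfer}
Let \(K=2^w(E+1)\). There are \(K\times K\) matrices \(T_i(\lambda)\), a row vector \(J(Y)\) linear in
\(Y\), and a column vector \(e\), with the following property. For each probe at \(i\) there is a
matrix \(P\) such that, under every labelling, the value of the probe is
\begin{equation}\label{eq:transfer}
J(Y)\,T_1(\lambda_1)\cdots T_{i-1}(\lambda_{i-1})\;P\;T_{i+1}(\lambda_{i+1})\cdots T_N(\lambda_N)\,e .
\end{equation}
Every matrix entry is \(0\), \(1\), or a coefficient of a rule or of the probe. If \(P\) is replaced
by \(T_i(\lambda_i)\), the product is zero.
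\end{lemma}

\begin{proof}
By acyclicity, the probe is a sum over directed paths ending at \(i\) and over input coordinates
\(\mu\). A term is the product of \(Y_\mu\), its coefficient at the first unit of the path, and the
coefficients of the wires of the path. We enumerate these terms from left to right.

A state at gap \(g\in\{0,\ldots,N\}\) is a pair \((S,\mu)\). Here \(S\) is a set of \emph{selected}
wires crossing the gap, and \(\mu\in\{1,\ldots,E\}\cup\{\ast\}\), where \(\ast\) means that the input
has been used. There are at most \(K\) states, and we pad with zeros. Put
\(J(Y)_{(\emptyset,\mu)}=Y_\mu\) for \(\mu\ne\ast\), with all other entries zero, and let \(e\) be the
indicator of \((\emptyset,\ast)\).

Consider the entry of \(T_k(\lambda)\) from \((S,\mu)\) at gap \(k-1\) to \((S',\mu')\) at gap \(k\). It
is zero unless \(S\) and \(S'\) agree on the wires crossing both gaps. The wires crossing just one of
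the two gaps are those incident to \(k\). When \(S\) and \(S'\) agree as required, the entry is
\begin{itemize}
\item \(1\), if no wire incident to \(k\) is selected and \(\mu'=\mu\);
\item \(c_{kj}^\lambda\), if the selected incident wires are \(j\to k\) and one outgoing wire, and
\(\mu'=\mu\);
\item \((c_k^\lambda)_\mu\), if exactly one incident wire is selected, it is outgoing, and
\(\mu\ne\ast=\mu'\);
\end{itemize}
and zero otherwise. Define \(P\) by the last two cases, using the coefficients of the probe and
omitting the outgoing wire.

A nonzero term of \eqref{eq:transfer} selects a set of wires with at most one entering and one leaving
each unit. Exactly one unit, the source, uses the input. Every unit involved has an outgoing selected
wire unless it is \(i\), and an incoming one unless it is the source. There are no cycles, so the
selected wires form one path from the source to \(i\), possibly of length zero. Conversely, each path
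and input coordinate give one term, with the correct weight. Without \(P\), the path leaving the
source could not end, so every term vanishes.
\end{proof}

\begin{remark}\label{rem:crossings}
If every directed path crosses each gap at most \(q\) times, only states with \(|S|\le q\) are needed.
One may then take \(K=(w+1)^q(E+1)\) throughout.
\end{remark}

\subsection{The tensor memory}

The matrices \(T_i(\lambda)\) are usually singular, so a partial product cannot be shortened once it
has been formed. Moreover, a ReLU network cannot multiply a stored left product by a stored right
product. We remove the first difficulty by a perturbation and the second by storing the tensor product.

\begin{proposition}[Tensor memory]\label{prop:memory}
Fix a labelled linear circuit, a finite list of probes, and \(\eta\in(0,1]\). Starting from \((s,Y)\)
with \(\|Y\|\le s\), a program with \(O(K^2)\) registers can maintain a labelling and a head position
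under the operations below. Initially all labels are \(0\) and the head is at unit \(1\). The motion
of the head is prescribed in advance, but the labels may depend on the run.
\begin{enumerate}
\item Move the head one step in either direction, or overwrite the label under it, in \(O(b)\)
instructions.
\item Evaluate a probe at the head, on the input \(Y\), with error at most \(\eta s\), in one
instruction.
\item Evaluate any probe in the list exactly, on any input \(Y'\) with \(\|Y'\|\le s\), in \(O(bN)\)
instructions. The probe may depend on the label of its unit. Its unit may also be specified by a
label that occurs at most once, the result being zero if that label does not occur.
\end{enumerate}
These operations are \(\kappa\)-safe, with \(\kappa\) independent of the run. If \(w,E,b\) are fixed
and the coefficients of the rules and probes lie in a fixed finite set, then \(\kappa\) and the
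coefficients of the program are at most \((2^N/\eta)^C\).
\end{proposition}

\begin{proof}
\emph{Labels.} Keep the label under the head in one register and the labels on its two sides in two
stacks. A stack is a number \(c\in[0,1)\), stored at scale \(s\). Pushing \(\lambda\) replaces \(c\) by
\((2\lambda+1+c)/(2b)\). The top label is found by comparing \(c\) with the numbers
\((2\lambda+\frac12)/(2b)\), with margin \(s/(4b)\), and it is removed by inverting the push.

\emph{Products.} Choose \(\eps\in(0,1]\) so that all matrices \(T_i(\lambda)+\eps I\) are invertible.
This excludes finitely many values. Write \(\widetilde T_i=T_i(\lambda_i)+\eps I\) for the current
labels. With the head at \(i\), store the \(K\times K\) matrix
\[
Z_i=R_iL_i,\qquad
L_i=J(Y)\widetilde T_1\cdots\widetilde T_{i-1},\qquad
R_i=\widetilde T_{i+1}\cdots\widetilde T_N\,e .
\]
The initial matrix \(Z_1\) is a fixed linear function of \(Y\). Since \(Z_i\) does not involve
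\(\lambda_i\), overwriting that label requires no update. The head moves by the exact identities
\begin{equation}\label{eq:moves}
Z_{i+1}=\widetilde T_{i+1}^{-1}Z_i\widetilde T_i,
\qquad
Z_i=\widetilde T_{i+1}Z_{i+1}\widetilde T_i^{-1}.
\end{equation}
Each multiplication is one of \(b\) fixed linear maps of the registers, selected by a label that is
being pushed or popped. This proves (i).

For (ii), return \(\tr(PZ_i)=L_iPR_i\), which is linear in the registers. If \(\tau\ge1\) bounds the
operator norms of all \(T_i(\lambda)\) and \(P\), then telescoping bounds its difference from
\eqref{eq:transfer} by \(EN\eps(\tau+1)^Ns\). Take \(\eps\) small enough that this is at most
\(\eta s\). The error does not accumulate as the head moves, because \eqref{eq:moves} is exact.

For (iii), bring the head to \(1\), sweep to \(N\), and return. During the sweep, multiply the row
vector \(J(Y')\) by the unperturbed matrices of \eqref{eq:transfer}, each selected by the current label.

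All registers are bounded by \(s\) times a constant independent of the run, and all tests concern
stacks, labels or flags. The operations are therefore safe. Under the last hypothesis only finitely
many matrices \(T\) can occur, independently of \(N\). For these,
\(\|(T+\eps I)^{-1}\|\le C\eps^{-K}\) for all sufficiently small \(\eps>0\), by Cramer's rule. The
choice \(\eps=\eta2^{-C_1N}\), with \(C_1\) large, gives the stated bound.
\end{proof}

\subsection{Recovery of the activation pattern}

\begin{lemma}[A short tour]\label{lem:tour}
There is a walk on \(\{1,\ldots,N\}\), starting at \(1\) and making at most \((2w+2)N\) unit steps,
with a distinguished visit to each unit, such that \(j\) has its distinguished visit before \(i\)
whenever \(j\to i\).
\end{lemma}

\begin{proof}
Walk to \(o\) and perform a depth-first search along reversed wires, walking from one end of each
search-tree wire to the other. Distinguish the visit at which the search finishes a unit. By
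acyclicity, all units feeding it have already been finished. Each tree wire is traversed twice. The
total length of all wires is the sum over the gaps of the number of crossing wires, which is at most
\(wN\).
\end{proof}

\begin{proposition}[Exact evaluation of the active piece]\label{prop:evaluate}
For every circuit and every \(\theta\in(0,1]\) there is a plain network \(\mathcal E\) without biases,
of width \(C\) and depth \(CN\) with \(C=C(w,d)\), such that
\[
\mathcal E(s,X,X')=h_o^{\sigma(X)}(X')
\]
whenever \(\|X\|,\|X'\|\le s\) and no test \(z_i(X)\) lies in \((-\theta s,0)\). If the coefficients
lie in a fixed finite set, the weights are at most \((2^N/\theta)^{O(1)}\).
\end{proposition}

\begin{proof}
For \(s=0\) both sides vanish. Otherwise use Proposition~\ref{prop:memory} with \(Y=X\),
\(\eta=\theta/4\), and the labels \(0\) for \(h_i=0\) and \(1\) for \(h_i=y_i\). Follow the tour. At the
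distinguished visit to \(i\), read an approximation \(\widetilde z_i\) of the probe \(z_i\), and assign
label \(1\) if \(\widetilde z_i+\theta s/2\ge0\).

Inductively, all ancestors of \(i\) already carry their true labels, and no other labels affect the
exact probe. Hence \(|\widetilde z_i-z_i(X)|\le\theta s/4\). The decision is therefore correct and has
margin \(\theta s/4\). After the tour the labelling is \(\sigma(X)\), and one exact evaluation on
\(X'\) returns \(h_o^{\sigma(X)}(X')\). Apply Lemma~\ref{lem:compile}.
\end{proof}

The architecture of \(\mathcal E\) is independent of \(\theta\). We may thus choose \(\theta\) after
inspecting all the test forms, although there are exponentially many.

\section{Realization theorems for real parameters}\label{sec:real}

Throughout this section, \(f\) is computed by a circuit with \(N\) units and cutwidth at most \(w\).

\subsection{Approximation without loss}

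\begin{theorem}\label{thm:approx}
There is \(C=C(w,d)\) such that, for every continuous \(g:[0,1]^d\to\R\) and every \(\eps>0\), some
\(\Phi\in\Ups_{C,CN}\) satisfies
\[
\sup_{[0,1]^d}|g-\Phi|\le\sup_{[0,1]^d}|g-f|+\eps
\]
and equals \(f\) on the cube outside a set of measure less than \(\eps\).
\end{theorem}

\begin{proof}
Let \(\mathcal H\) be the finite family of hyperplanes in \(\R^d\) on which a test form vanishes at
\((1,x)\). For \(0<\delta<1\) and \(t_0,\ldots,t_{2d}\in(0,\delta)^d\), put
\(p_r(x)=(1-\delta)x+t_r\). These maps send the cube into itself and move its points by at most
\(\delta\).

We choose the shifts so that, for each \(x\), at most \(d\) of the points \(p_r(x)\) lie on
\(\bigcup\mathcal H\). To do so, take \(d+1\) distinct indices \(r\) and hyperplanes
\(\{n_r\cdot p=c_r\}\) of \(\mathcal H\), and fix a nontrivial relation \(\sum\nu_rn_r=0\). If each
\(p_r(x)\) lies on its hyperplane, then \(\sum\nu_r(c_r-n_r\cdot t_r)=0\). This is a nontrivial affine
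condition on the shifts. There are finitely many such conditions, so all can be avoided.

Let \(\mu(p)\) be the minimum of \(1\) and the moduli of all test forms at \((1,p)\). The function
\(\med_r\mu(p_r(x))\) is continuous and positive on the cube. Let \(\theta\) be its minimum, and define
\[
\Phi(x)=\med_{0\le r\le2d}\mathcal E\bigl(1,(1,p_r(x)),(1,x)\bigr).
\]
For at least \(d+1\) indices \(r\), Proposition~\ref{prop:evaluate} applies, and the entry is the value
at \(x\) of the affine piece active at \(p_r(x)\). That value differs from \(f(p_r(x))\) by at most
\(C_f\delta\), where \(C_f\) depends only on the circuit. Uniform continuity of \(g\) gives the
inequality for small \(\delta\). If \(x\) has distance more than \(\delta\) from \(\bigcup\mathcal H\),
these entries all equal \(f(x)\), which proves the last assertion.
\end{proof}

\subsection{Generic biases}

The following general-position fact is standard; compare \cite{haninrolnick}.

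\begin{lemma}\label{lem:generic}
Fix the weights of a ReLU circuit. For biases outside a finite union of hyperplanes, at most \(d\)
ReLU units have vanishing test at any one point of \(\R^d\).
\end{lemma}

\begin{proof}
Fix a pattern and a set \(I\) of \(d+1\) ReLU units. Their frozen tests form a vector \(Ax+B\beta\),
where \(\beta\) is the vector of all biases. The columns of \(B\) indexed by \(I\) form a unitriangular
matrix in a topological order, so \(B\) is surjective. Choose \(\nu\ne0\) with \(\nu^{\mathsf T}A=0\).
A common zero forces \(\nu^{\mathsf T}B\beta=0\), which is a hyperplane. There are finitely many
patterns and sets \(I\).
\end{proof}

\begin{theorem}\label{thm:generic}
Let \(k\ge1\). Suppose that the circuit is a ReLU circuit and that at most \(k\) ReLU units have
vanishing test at any one point of \([0,1]^d\). Then \(f\) is realized on the cube by a plain network of
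width \(O(kK^2)\) and depth \(O(k(k+w)N)\), where \(K=2^w(d+k+2)\).
\end{theorem}

\begin{proof}
We leave the few nearly vanishing tests undecided and treat the values of their units as additional
inputs. Take \(s=1\) and \(Y=(X,\xi)\in\R^{D+k}\). Besides the labels \(0\) and \(1\), introduce labels
\(\star_1,\ldots,\star_k\), where \(\star_j\) has the rule \(h_i=\xi_j\). Choose \(\Lambda\ge1\) so
that, under every labelling and for every probe \(z_i\),
\begin{equation}\label{eq:sensitivity}
|z_i(X,\xi)-z_i(X,0)|\le\Lambda\|\xi\| .
\end{equation}

\emph{Choice of a threshold.} The true tests \(z_i(x)\) are continuous. By compactness there is
\(\theta_0\in(0,1]\) such that, at each point of the cube, at most \(k\) ReLU units satisfy
\(|z_i(x)|<\theta_0\). Put \(\theta_r=\theta_0(8\Lambda)^{-r}\). Call \(r\in\{1,\ldots,2k+1\}\)
\emph{good} for \(x\) if no ReLU unit has
\[
2\theta_{r+1}<|z_i(x)|<2\theta_r .
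\]
These intervals are disjoint and lie below \(\theta_0\), so at least \(k+1\) indices are good. It
suffices to construct, for each \(r\), a program that runs safely and returns \(f(x)\) whenever \(r\)
is good. The median of the compiled networks is then \(f\).

\emph{Labelling.} Suppose that \(r\) is good. Call a ReLU unit \emph{critical} if
\(|z_i(x)|\le2\theta_{r+1}\). There are at most \(k\) critical units. List them in the order of their
distinguished visits, and let \(\xi^*\) be the vector of their true values, padded with zeros. Then
\(\Lambda\|\xi^*\|\le\theta_r/4\). We wish to give the \(j\)-th critical unit the label \(\star_j\), and
every other unit its true label.

Run the tensor memory on \((X,0)\) with \(\eta=\theta_r/4\), and follow the tour. Linear units receive
label \(1\). Consider a ReLU unit \(i\) whose ancestors have the desired labels. Its probe on the input
\((X,\xi^*)\) equals \(z_i(x)\). By \eqref{eq:sensitivity}, the reading therefore satisfies
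\(|\widetilde z_i-z_i(x)|\le\theta_r/2\). If \(i\) is critical, then \(|\widetilde z_i|\le3\theta_r/4\).
Otherwise \(|\widetilde z_i|\ge3\theta_r/2\), and its sign is correct. Comparison with \(\pm\theta_r\)
distinguishes the three cases with margin \(\theta_r/4\), and a counter supplies the index \(j\). By
induction, the tour produces the desired labelling.

\emph{Exact values.} For \(j=1,\ldots,k\), evaluate the test of the unit labelled \(\star_j\) exactly
on \((X,\xi_1,\ldots,\xi_{j-1},0,\ldots,0)\), and let \(\xi_j\) be its positive part. Only earlier
critical units can be ancestors of this unit. Hence \(\xi_j=\xi_j^*\) by induction, including when the
label is unused. One more exact evaluation, of the output on \((X,\xi^*)\), gives \(f(x)\).

The tour costs \(O(k(w+1)N)\) instructions and the exact evaluations cost \(O(k^2N)\). The \(2k+1\)
programs run in parallel, each on \(O(K^2)\) registers.
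\end{proof}

\subsection{One variable}

On the line, many tests may vanish together, but only two affine pieces meet at a point.

\begin{theorem}\label{thm:curves}
If \(d=1\) and \(f\) is continuous on \([0,1]\), then \(f\in\Ups_{C,CN}\) with \(C=C(w)\).
\end{theorem}

\begin{proof}
Replace each use of \(x\) by \(\ReLU(x)-\ReLU(x-1)\), inserting two units before each original unit.
This triples the size and adds at most \(2\) to the cutwidth. Now \(f\) is continuous on \(\R\).

Let \(\Sigma\) be the finite set of points at which a test form vanishes. Choose
\(0<\delta\le1/3\) so that distinct points of \(\Sigma\) are more than \(8\delta\) apart. For
\(x\in[0,1]\), at most one of the six points \(x\pm r\delta\), \(r=1,2,3\), has distance less than
\(\delta/4\) from \(\Sigma\). So for at least two values of \(r\), both points have distance at least
\(\delta/4\). The test forms are bounded away from zero at all such points of \([-1,2]\).
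Proposition~\ref{prop:evaluate} thus applies there, with \(s=2\) and a single \(\theta\).

For such an \(r\), let \(\ell_\pm\) be the affine pieces active at \(x\pm r\delta\). Taking \(X'=(1,x)\)
and \(X'=(0,1)\) gives their values at \(x\) and their slopes. The interval between the two points
contains at most one point of \(\Sigma\). By continuity,
\[
f(x)=\begin{cases}\max\{\ell_-(x),\ell_+(x)\},&\ell_+'-\ell_-'\ge0,\\
\min\{\ell_-(x),\ell_+(x)\},&\ell_+'-\ell_-'<0.\end{cases}
\]
The slope difference takes finitely many values. When it is zero, \(\ell_-=\ell_+\) and the two
alternatives agree. This selection is therefore \(\kappa\)-safe for large \(\kappa\). Compile it and
take the median over \(r\).
\end{proof}

\section{Rational data in every dimension}\label{sec:rational}

In several variables, exponentially many pieces of a nongeneric circuit may meet at a point. When the
creases are rational, we avoid resolving them and reconstruct the function from a bounded number of
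rational samples.

Replacing a real vector by short integer directions is the method of Frank and Tardos
\cite{franktardos}. Kolman, Kore\v cek and Tiwary \cite{kkt} use it, with integers stored at a real
scale, to obtain exact ReLU networks of polynomial size. So do the concurrent works of Barez and of
Black, Hertrich, Kober, Loho and Stargalla described in \cite[\S1.3]{kkt}, which take a majority over
rounding shifts. We need fixed width and depth linear in the bit length, and we obtain these by using
only Euclid's algorithm.

\subsection{Arithmetic at a scale}

\begin{lemma}\label{lem:arithmetic}
Fix \(c\ge2\). Suppose that integers of modulus at most \(2^{cm}\) are stored at scale \(s\), and that
\(y\) is a real register with \(|y|\le2^{cm}s\). Each of the following takes \(O(m)\) instructions on
\(O(1)\) registers, with coefficients and safety constant \(2^{O(m)}\):
\begin{enumerate}
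\item computing \(\lfloor y/s\rfloor\), provided that \(\dist(y/s,\Z)\ge1/c\);
\item multiplying \(y\) by a stored integer;
\item division with remainder, and the extended Euclidean algorithm, on stored integers.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), add \(2^ps\), where \(p=\lceil cm\rceil+1\). For \(j=p,\ldots,0\), subtract \(2^js\) if the
result is nonnegative, and record the total subtracted. Each test differs from \(y\) by an integer
multiple of \(s\), so it has margin \(s/c\). For (ii), apply this procedure to \((k+\frac12)s\), where
\(k\) is the multiplier. Start an accumulator at \(-2^py\), and add \(2^jy\) whenever \(2^js\) is
subtracted.

For (iii), double the divisor until it exceeds the dividend, and then halve it back, subtracting it
whenever possible. A quotient \(q\) costs \(O(\log(2+q))\) steps. The same operations update the
cofactors. Euclid's algorithm makes \(O(m)\) divisions, and the product of its nonzero quotients is at
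most the larger input. The total is thus \(O(m)\) steps of a fixed finite control.
\end{proof}

\subsection{Reconstruction from integer samples}

Call \(X,X'\in\R^D\) \emph{\(m\)-conformal} if \((a\cdot X)(a\cdot X')\ge0\) for all \(a\in\Z^D\) with
\(\|a\|\le2^m\). Call \(G:\R^D\to\R\) \emph{\(m\)-additive} if \(G(tX)=tG(X)\) for \(t\ge0\) and
\(G(X+X')=G(X)+G(X')\) for all \(m\)-conformal pairs.

\begin{lemma}[Sampling network]\label{lem:sampler}
For each \(D\ge0\) there are constants \(C,J\) and a fixed network \(\mathcal M:\R^J\to\R\) without
biases with the following property. For every integer \(m\ge1\) there is a plain network without biases,
\[
X\longmapsto(s_j,Y_j)_{j=1}^J\in(\R\times\R^D)^J,
\]
of width \(C\), depth \(Cm\) and weights at most \(2^{Cm}\), such that
\[
G(X)=\mathcal M\bigl(\mathcal O(s_1,Y_1),\ldots,\mathcal O(s_J,Y_J)\bigr)
\]
for every \(X\in\R^D\), every \(m\)-additive \(G\), and every function \(\mathcal O\) satisfying
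\begin{equation}\label{eq:oracle}
\mathcal O(t,tv)=tG(v)\qquad\text{for }0\le t\le2^{Cm}\|X\|,\quad v\in\Z^D,\quad\|v\|\le2^{Cm}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on \(D\), the case \(D=0\) being trivial. Implied constants depend only on \(D\). If
\(X=0\), all quantities vanish because there are no biases. Otherwise take the scale \(s=\|X\|\).

\emph{Rounding.} Let \(\eta\) be the largest power of two with \(2\eta D2^m<1\), and define \(p=O(m)\)
by \(2^{-p}=\eta^{2^D}\). For \(r=0,\ldots,2D\), put
\[
\alpha_i=2^{-p}\Bigl\lfloor 2^pX_i/s+\frac r{2D+1}\Bigr\rfloor,
\]
where the coordinates are now indexed by \(i=1,\ldots,D\). Call \(r\) good if every number being
rounded has distance at least \(1/(4D+2)\) from \(\Z\). Each coordinate excludes at most one \(r\), so
at least \(D+1\) values are good. We treat all \(r\) in parallel and let \(\mathcal M\) take the median
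of the results. It is therefore enough to consider a good \(r\). Then \(2^p\alpha\) is computed safely,
and \(\|\alpha-X/s\|\le2^{-p}\).

\emph{A conformal integer direction.} Put \(Q_i=\eta^{-2^{D-i}}\). Successively choose integers
\(1\le q_i\le Q_i\) with
\[
\dist(q_i\cdot q_1\cdots q_{i-1}\alpha_i,\Z)\le1/Q_i .
\]
One may take the last continued-fraction denominator of \(q_1\cdots q_{i-1}\alpha_i\) not exceeding
\(Q_i\), which Euclid's algorithm supplies. Let \(q=q_1\cdots q_D\), and let \(u\) be the integer vector
nearest to \(q\alpha\). Since \(Q_i^{-1}\prod_{j>i}Q_j=\eta\) and \(q2^{-p}\le\eta\), we have
\[
\|qX/s-u\|\le2\eta .
\]
In particular \(u\ne0\). If \(a\in\Z^D\) and \(\|a\|\le2^m\), then \(|a\cdot(qX/s-u)|<1\). So \(a\cdot X\)
has the sign of the integer \(a\cdot u\) whenever the latter is nonzero. Thus \(u\) and \(X\) are
\(m\)-conformal.

Applying Euclid's algorithm to \(D-1\) pairs of coordinates gives a unimodular integer matrix \(U\),
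together with its inverse, whose first column \(v\) is a positive multiple of \(u\). Both matrices have
entries of size \(2^{O(m)}\). Compute
\[
U^{-1}X=(y_1,y')\in\R\times\R^{D-1}.
\]
All of this uses a bounded number of the operations in Lemma~\ref{lem:arithmetic}.

\emph{Reduction of the dimension.} For \(Z\in\R^D\), define
\[
G_v(Z)=G(Hv+Z)-HG(v),
\]
where \(H\ge0\) is any number for which \(Hv+Z\) and \(v\) are \(m\)-conformal. Every
\(H\ge D2^m\|Z\|\) qualifies, and additivity shows that the value does not depend on \(H\). It follows
that \(G_v(Z+tv)=G_v(Z)+tG(v)\) for all real \(t\). Also \(G_v(X)=G(X)\), since \(H=0\) qualifies. Hence
\begin{equation}\label{eq:reduce}
G(X)=y_1G(v)+G'(y'),\qquad G'(y'):=G_v\bigl(U(0,y')\bigr).
\end{equation}
The function \(G_v\) is positively homogeneous. If \(Z,Z'\) are \(m\)-conformal, so are \(Hv+Z\) and
\(Hv+Z'\) for large \(H\), and therefore \(G_v\) is \(m\)-additive. Fix \(m'=O(m)\) with
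\(2^{m'}\ge D2^m\max|U_{ij}|\) for all matrices \(U\) that can occur. The map \(y'\mapsto U(0,y')\)
sends \(m'\)-conformal pairs to \(m\)-conformal pairs, so \(G'\) is \(m'\)-additive.

\emph{The samples.} The first term in \eqref{eq:reduce} is the difference of the values of
\(\mathcal O\) at \((t,tv)\) for \(t=\ReLU(y_1)\) and \(t=\ReLU(-y_1)\). For the second, apply to \(y'\)
the sampling network of dimension \(D-1\) and parameter \(m'\), whose constant we call \(C'\). Replace
each of its outputs \((t,Y')\) by the two samples
\begin{equation}\label{eq:samples}
\bigl(t,\;Htv+U(0,Y')\bigr),\qquad(t,\;Htv).
\end{equation}
Here \(H=2^{O(m)}\) is a fixed integer exceeding \(D2^m\|U(0,v')\|\) for all possible \(U\) and all
\(\|v'\|\le2^{C'm'}\). The products are formed by the networks compiled from
Lemma~\ref{lem:arithmetic}(ii).

With \(s\) and \(U\) fixed, let \(\mathcal O'(t,Y')\) be the difference of the values of \(\mathcal O\) at
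the two points that these networks actually return. Suppose that \(Y'=tv'\), where \(v'\) is integral,
\(\|v'\|\le2^{C'm'}\), and \(0\le t\le2^{C'm'}\|y'\|\). All operands are then at most \(2^{O(m)}s\), so
\eqref{eq:samples} is computed exactly. If \(C\) is large enough, \eqref{eq:oracle} gives
\[
\mathcal O'(t,tv')=tG\bigl(Hv+U(0,v')\bigr)-tG(Hv)=tG'(v').
\]
Thus \(\mathcal O'\) satisfies the induction hypothesis, which places no condition on its other values.
The fixed network of dimension \(D-1\) returns \(G'(y')\), and \eqref{eq:reduce} gives \(G(X)\). The
number of samples and the way their values are combined depend only on \(D\).
\end{proof}

\subsection{The rational realization theorem}

\begin{theorem}\label{thm:rational}
Let \(f\) be computed by a circuit with \(N\) units, cutwidth at most \(w\), and real coefficients, and
let \(m\ge1\) be an integer. Suppose that \(f\) is continuous on \([0,1]^d\) and affine on each cell into
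which the cube is cut by the hyperplanes
\[
a\cdot(1,x)=0,\qquad a\in\Z^{d+1},\quad0<\|a\|\le2^m .
\]
Then \(f\in\Ups_{C,C(N+m)}\) with \(C=C(w,d)\).

In particular, if the coefficients lie in a finite set \(\mathcal A\subset\mathbb Q\) and \(f\) is
continuous on the cube, then \(f\in\Ups_{C',C'N}\), with parameters at most \(2^{C'N}\), where
\(C'=C'(w,d,\mathcal A)\).
\end{theorem}

\begin{proof}
Retract \(\R^D\) onto the cone over the cube by
\[
\pi(X)_0=\ReLU(X_0),\qquad\pi(X)_i=\min\{\ReLU(X_i),\pi(X)_0\}\quad(1\le i\le d),
\]
and put \(G=h_o\circ\pi\). The cone is a union of closed chambers of the arrangement \(a\cdot X=0\),
\(\|a\|\le2^m\), and \(h_o\) is linear on each of them. A closed chamber containing the sum of two
\(m\)-conformal vectors contains both. So \(h_o\) is additive on \(m\)-conformal pairs in the cone.

On every closed chamber, each coordinate of \(\pi\) is zero or a coordinate of \(X\). Let
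\(m'=m+\lceil\log_2D\rceil\). Then \(\pi\) is additive on \(m'\)-conformal pairs and sends them to
\(m\)-conformal pairs. Hence \(G\) is \(m'\)-additive.

Apply Lemma~\ref{lem:sampler} with parameter \(m'\), and let \(B=2^{O(m)}\) be its bound on \(\|v\|\).
Define
\[
\mathcal O(t,Y)=\mathcal E\bigl(Bt,\pi(Y),\pi(Y)\bigr).
\]
There are finitely many integer vectors with \(\|v\|\le B\). Choose \(\theta\) so that none of the
tests \(z_i(\pi(v))\) lies in \((-\theta B,0)\). Proposition~\ref{prop:evaluate} and homogeneity then
give \eqref{eq:oracle}. The sampling network, followed by \(J\) parallel copies of \(\mathcal O\) and by
\(\mathcal M\), computes \(G\) with fixed width and depth \(O(N+m)\). On the cube, \(G(1,x)=f(x)\).

For the last assertion, let \(\Delta\) be a common denominator of \(\mathcal A\). Each coefficient of a
test form is a sum over at most \(2^N\) paths of products of at most \(N\) elements of \(\mathcal A\).
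Multiplication by \(\Delta^N\) makes it an integer of size \(2^{O(N)}\). We may therefore take
\(m=O(N)\) and \(\theta=\Delta^{-N}/B\). The parameter bound follows from
Proposition~\ref{prop:evaluate} and Lemma~\ref{lem:sampler}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Lemma~\ref{lem:pathwidth} to pass to a ReLU circuit of bounded cutwidth. Part (i) is
Theorem~\ref{thm:approx} with \(g=f\). Part (ii) follows from Lemma~\ref{lem:generic}, applied to the
original network, and Theorem~\ref{thm:generic} with \(k=d\). Parts (iii) and (iv) are
Theorems~\ref{thm:curves} and~\ref{thm:rational}.
\end{proof}

\section{Reductions and consequences}\label{sec:consequences}

\subsection{Nested skip connections}

\begin{corollary}\label{cor:unet}
Consider the encoder--decoder network with \(x_0=x\in[0,1]^d\), \(u_{n+1}=0\), and
\[
x_j=\ReLU(A_jx_{j-1}+b_j),\qquad u_j=\ReLU(B_ju_{j+1}+C_jx_j+c_j),\qquad1\le j\le n,
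\]
whose layers have at most \(\omega\) neurons and whose output \(f\) is a scalar affine function of
\(u_1\). For all weights and almost all biases, \(f\in\Ups_{C,Cn}\), where \(C\) is bounded by a
universal polynomial in \(\omega\) and \(d\).
\end{corollary}

\begin{proof}
Number the output unit first, followed by the units of \(x_1,u_1,x_2,u_2,\ldots\). There are at most
\(2\omega n+1\) units, and the cutwidth is \(O(\omega^2)\). Every directed path moves first to the
right and then to the left, so it crosses each gap at most twice. Apply Lemma~\ref{lem:generic} and
Theorem~\ref{thm:generic}, with the value \(K=O(\omega^4d)\) from Remark~\ref{rem:crossings}.
\end{proof}

\subsection{Recursions over arbitrary dynamics}

Call a map \emph{piecewise affine} if it is given by finitely many affine formulas on sets defined by
finitely many weak or strict affine inequalities. Continuity is not required. Call it \emph{rational}
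if all these coefficients are rational. Every such map is computed by a finite circuit. Indeed, units
with \(y_i=1\) give the indicators of weak inequalities, and complementation gives those of strict
ones. A test on a sum of indicators then selects each formula.

\begin{corollary}\label{cor:dynamics}
Let \(F:\R^d\to\R^d\), \(\Psi:\R^d\times\R^p\to\R^p\) and \(\gamma:\R^d\to\R^p\) be piecewise affine,
and put
\[
(W\gamma)(x)=\Psi\bigl(x,\gamma(F(x))\bigr).
\]
There is \(C\), independent of \(n\ge1\), for which the following hold on \([0,1]^d\).
\begin{enumerate}
\item If \(W^n\gamma\) is continuous, and either \(d=1\) or the data are rational, then
\(W^n\gamma\in\Ups_{C,Cn}\).
\item For arbitrary data and every continuous \(g\), the uniform distance from \(g\) to
\(\Ups_{C,Cn}\) is at most \(\sup\|g-W^n\gamma\|\).
\end{enumerate}
\end{corollary}

\begin{proof}
The iterate is \(U_0\) in \eqref{eq:two-sweeps}. In block \(j<n\), place linear units holding \(x_j\),
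a circuit for \(F(x_j)\), and a circuit for \(\Psi(x_j,U_{j+1})\). In block \(n\), place a circuit for
\(\gamma(x_n)\). The blocks have bounded size, and all wires join equal or adjacent blocks. Thus
\(N=O(n)\), the cutwidth is bounded, and the coefficients lie in a fixed finite set. Apply
Theorems~\ref{thm:curves}, \ref{thm:rational} and~\ref{thm:approx}.
\end{proof}

No expansion, lattice structure or local injectivity is assumed. Part (i) covers tent maps of any
real slope, Lozi maps with rational parameters, and optimal stopping rules
\(\Psi(x,u)=\max\{\varphi(x),\psi(x)+\beta u\}\) over such dynamics, with CPwL data that are rational
in the planar case. It also covers the continuous iterates of fractal interpolation operators
\cite{barnsley} with arbitrary real knots and piecewise affine vertical maps.

Part (ii) reaches the limiting objects. Suppose that the data are continuous, that \(F\) preserves
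the cube, and that \(\Psi\) is a contraction of ratio \(\rho\in(0,1)\) in its second variable. Then the
fixed point of \(W\) is approximated with error \(O(\rho^n)\) at fixed width and depth \(O(n)\), for all
real data and in every dimension.

\subsection{Nonlinear refinement}

\begin{corollary}\label{cor:refinement}
Let \(M\) be an integer \(d\times d\) matrix whose eigenvalues have modulus greater than one, let
\(S\subset\Z^d\) be finite, and put
\[
(W\gamma)(t)=\Psi\bigl(t,(\gamma(Mt-j))_{j\in S}\bigr).
\]
Assume that \(\Psi\) and \(\gamma:\R^d\to\R^p\) are continuous and piecewise affine, and that \(\gamma\)
and \(\Psi(\cdot,0)\) have compact support. If \(d=1\) or the data are rational, then
\(W^n\gamma\in\Ups_{C,Cn}\) on all of \(\R^d\), with \(C\) independent of \(n\ge1\).
\end{corollary}

\begin{proof}
Choose a norm in which \(M^{-1}\) is a contraction. A sufficiently large ball \(\Omega\) contains both
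supports and satisfies \(Mt-j\notin\Omega\) for \(t\notin\Omega\) and \(j\in S\). All iterates then
vanish outside \(\Omega\).

Let \(I\) be the finite set of \(k\in\Z^d\) for which \(k+[0,1)^d\) meets \(\Omega\), and put
\(G_n(x)=(W^n\gamma(x+k))_{k\in I}\) for \(x\in[0,1)^d\). Write \(Mx=q(x)+F(x)\) with \(q(x)\in\Z^d\)
and \(F(x)\in[0,1)^d\). Then
\[
G_{n+1}(x)_k=\Psi\Bigl(x+k,\bigl(G_n(F(x))_{q(x)+Mk-j}\bigr)_{j\in S}\Bigr),
\]
where components indexed outside \(I\) are zero. This is a recursion of the form in
Corollary~\ref{cor:dynamics}, so \(G_n\) has a circuit of size \(O(n)\) and bounded cutwidth.

On an integer box containing \(\Omega\) in its interior, the decomposition \(t=x+k\) and the selection
of component \(k\) are fixed piecewise affine maps. Attach their circuits to block \(0\). The output
\(W^n\gamma\) is continuous, so Theorem~\ref{thm:curves} or~\ref{thm:rational} realizes it on the box,
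after rescaling. Clipping the input to the box extends the realization to \(\R^d\).
\end{proof}

For \(\Psi(t,(u_j))=\sum_jA_ju_j+B(t)\), this recovers the width and depth bounds of
\cite{memory,binary} for \eqref{eq:affine}, although not their weight bounds for irrational data. It
applies equally to masks involving maxima, medians or clipping.

\section{Conclusions}

In fixed input dimension, wires that run against the layers of a narrow ReLU network add no
approximation power beyond constant factors in width and depth. They add no exact expressive power
either, for generic biases, for one variable, or for fixed rational data. In these cases the chronology
problem of \cite{memory} can be solved without an injective lift of the dynamics. It is enough to invert
perturbed transfer matrices while finding the activation pattern, and to return to the true matrices
for the final value.

The main question left open is exactness for \(d\ge2\) when unboundedly many tests vanish at one point
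and the creases are irrational. We also do not know whether the exponential dependence of the width on
the pathwidth is necessary, or whether the uniformly bounded weights available for affine lattice
refinement \cite{atlas} can be attained for general two-way networks.

\end{document}
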